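# Minimizing the Maximum Weighted Outdegree When Only the Order of the Weights Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of orienting a simple graph with $n$ vertices and positive integer edge weights so that the maximum weighted outdegree is small, when the algorithm receives the edges sorted by weight but not the weights themselves. We prove the following. (1) The best possible approximation ratio is $\Theta(\sqrt{\log n})$. A deterministic polynomial-time algorithm achieves $2+2\sqrt{\log_2 n}$, and neither randomization nor unlimited time improves the order of growth. (2) If the weights belong to $\{1,\dots,k\}$ for a known $k\ge2$, the best ratio is $\Theta(\sqrt{\log\min\{n,k\}})$. (3) A deterministic algorithm that may query individual weights needs $\Theta(\log n/\log\rho)$ queries to achieve ratio $\rho$, for fixed $\varepsilon>0$ and $2+\varepsilon\le\rho\le\sqrt{\log_2 n}/34$. For fixed $1<\rho<2$ and unrestricted running time, the number is $\Theta(\log^2 n)$.

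**Keywords** Graph orientation · Ordinal algorithm · Approximation algorithm · Query complexity · Scheduling

## 1 Introduction

Let $G=(V,E,w)$ be a simple undirected graph with weights $w:E\to S$, where $S\subseteq\mathbb Z^+$. An *orientation* chooses a direction for every edge. The *outdegree* of a vertex is the total weight of the edges leaving it, and the *value* of the orientation is the largest outdegree. Asahiro, Jansson, Miyano, Ono and Zenmyo [1] call the problem of minimizing this value $S$-MMO.

In this paper, we ask how much one has to know about $w$ to solve the problem approximately.

> **Problem:** Ordinal $S$-MMO
>
> **Input:** A simple graph $(V,E)$ and a list $e_1,\dots,e_m$ of its edges. A hidden function $w:E\to S$ satisfies $w(e_1)\ge\dots\ge w(e_m)$.
>
> **Output:** An orientation whose value under $w$ is as small as possible.

We consider $S=\{1,\dots,k\}$ with $k$ known, and $S=\mathbb Z^+$, which we treat as $k=\infty$. An *ordinal algorithm* sees only the input above. We also study algorithms that make adaptive *queries*, each of which reveals the weight of one edge.

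Throughout, $n=|V|$, $m=|E|\ge1$, and logarithms are to base 2 unless indicated. We write $OPT$ for the optimal value under $w$, and $\Delta$ for the optimal value when all weights are 1. An algorithm has *ratio* $\rho$ if its output has value at most $\rho\cdot OPT$ for every $w$ consistent with the list. For a randomized algorithm we use the expected value.

### 1.1 Motivation

Algorithm Large-$k$ of [1] for $\{1,k\}$-MMO orients the light edges and the heavy edges separately. Its ratio is at most 2, although it never uses the number $k$. With more weight classes, the same argument gives only the number of classes as the ratio. This raises the question of whether one orientation can be good for *all* weights that rank the edges in the same way.

In scheduling terms, the vertices are machines and the edges are jobs. Our question then models a planner who knows which of two jobs is longer, but for whom measuring a job is expensive or impossible.

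### 1.2 Previous Results and Summary of New Results

When the weights are known, $\{1,\dots,k\}$-MMO can be approximated within $2-1/k$, and a ratio below $3/2$ is NP-hard for $k\ge2$ [1]. Ebenlendr, Krčál and Sgall [8] obtained the ratio $7/4$ for arbitrary weights. The ratio $3/2$ is achievable for two weights; see Huang and Ott [10].

The closest ordinal result is due to Liu, Sidney and van Vliet [11]. They showed that the order of the jobs suffices for a constant ratio on identical machines, where every job may run anywhere. We know of no earlier bounds for ordinal graph orientation or ordinal restricted assignment. A ratio of order $\sqrt{\log n}$ also occurs in online balancing of randomly arriving unit edges [14], where the uncertainty concerns the future edges instead of the weights.

Adding value queries to rankings was proposed by Amanatidis et al. [2, 3] for welfare maximization in voting and matching. They obtain a constant ratio with $O(\log^2 n)$ queries per agent, using one binary search per weight scale. Caragiannis and Fehrs [7] proved a logarithmic lower bound for voting, and the recent preprint [13] gives optimal tradeoffs for matching and voting. These works maximize a sum of values, with one ranking per agent.

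Section 2 introduces notation and two rounding operations. Sections 3 and 4 present the algorithms, Section 5 gives the lower bounds, and Section 6 treats scheduling and open problems. Our results are as follows.

- Ordinal $\{1,\dots,k\}$-MMO has a deterministic polynomial-time algorithm with ratio $2+2\sqrt g$, where $g=\min\{\lceil\log k\rceil,\,1+\lfloor\log\Delta\rfloor\}\le\log n$ [Algorithm Ordinal in Section 3.1].
- For $k\ge2$, every ordinal algorithm, even a randomized one, has ratio $\Omega(\sqrt{\log\min\{n,k\}})$ [Corollary 1 in Section 5].
- For fixed $\varepsilon>0$ and any $\rho\ge2+\varepsilon$, ratio $\rho$ is achievable in deterministic polynomial time with $O(1+\log n/\log\rho)$ queries [Algorithm Few-Queries in Section 3.2]. This is optimal for deterministic algorithms when $\rho\le\sqrt{\log n}/34$ [Corollary 2 in Section 5].
- For fixed $1<\rho<2$, deterministic algorithms with unlimited time need $\Theta(\log^2n)$ queries [Theorem 5 in Section 5].

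None of the lower bounds uses a complexity assumption.

## 2 Preliminaries

We identify each edge with its position in the list, and weight functions with vectors. Inequalities between vectors are coordinatewise. The indicator vector of $F\subseteq E$ is $\mathbf 1_F$, and $[e]=\{1,\dots,e\}$.

A *fractional orientation* $x$ assigns numbers $x_{e,u},x_{e,v}\ge0$ with sum 1 to every edge $e=\{u,v\}$. For $z\in\mathbb R^E_{\ge0}$, define
$$\operatorname{load}_z(x,v)=\sum_{e\ni v}z_ex_{e,v},\qquad \lambda(z)=\max\Big\{\max_e z_e,\ \min_x\max_v\operatorname{load}_z(x,v)\Big\}.$$

Thus $\lambda(z)\le B$ holds exactly when all $z_e\le B$ and each $z_e$ can be split between its endpoints so that no vertex receives more than $B$. This is a homogeneous linear system in $z$, $B$ and the shares, which gives the following.

**Proposition 1** *The function $\lambda$ is monotone, positively homogeneous and subadditive. The condition $\lambda(z)\le B$ can be expressed by a linear system of polynomial size. Moreover, $\lambda(w)\le OPT$ and $\lambda(\mathbf 1_E)\le\Delta\le n/2$.* □

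We use two known polynomial-time operations to orient a set $F\subseteq E$ according to $x$. Neither looks at the weights.

- **Majority** [1] directs each $e\in F$ out of an endpoint $v$ with $x_{e,v}\ge1/2$. For every $z\ge0$ supported on $F$, the outdegree of $v$ under $z$ is at most $2\operatorname{load}_z(x,v)$.
- **Slot-Round** (Shmoys and Tardos [12]) pours the amounts $x_{e,v}$, $e\in F$, at each vertex $v$ into slots of capacity 1, in list order. This gives a fractional matching of $F$ into the slots. The operation chooses an integral matching covering $F$ within its support, and directs each edge out of the owner of its slot.

Suppose that $z\ge0$ is supported on $F$ and nonincreasing there. The edge matched to slot $j+1$ of $v$ weighs at most the total weight in the full slot $j$. Hence Slot-Round gives $v$ outdegree at most $\operatorname{load}_z(x,v)+\max_e z_e$.

## 3 Approximation Algorithms

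We present two algorithms. The first makes no queries, and the second uses queries to bring the ratio down to $2+\varepsilon$.

### 3.1 Ordinal Algorithm

Let
$$C_k=\{z\in\mathbb R^E : z_1\ge\dots\ge z_m\ge0,\ z_1\le kz_m\},$$
where the last condition is dropped if $k=\infty$. This convex cone contains every possible $w$. Algorithm Ordinal, shown in Fig. 1, rounds the fractional orientation that performs best against the whole cone. Optimizing against all inputs at once by linear programming is familiar from oblivious routing [4]. The main task is to bound the optimum.

> **Algorithm Ordinal**
> 1. Find a fractional orientation $x$ minimizing $\rho(x)=\max_v\max\{\operatorname{load}_z(x,v): z\in C_k,\ \lambda(z)\le1\}$.
> 2. Apply Slot-Round to $x$ and $E$, and return the result.

**Fig. 1** Algorithm Ordinal.

Bertsimas and Goyal [6] proved square-root bounds in the dimension of the uncertainty for affine policies in robust optimization. Here the dimension can be $m$. The next lemma shows that monotonicity replaces it by $g=\min\{\lceil\log k\rceil,1+\lfloor\log\Delta\rfloor\}$.

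**Lemma 1** *For any vectors $z^v\in C_k$, one for each $v\in V$,*
$$\sum_{e=\{u,v\}\in E}\min\{z^u_e,z^v_e\}\le(1+2\sqrt g)\sum_{v\in V}\lambda(z^v).$$

*Proof.* Put $a_v=\lambda(z^v)$, $A=\sum_va_v$ and $M=\sum_vz^v$. Then $M\in C_k$ and $\lambda(M)\le A$. For each edge $e$, let
$$y_e=\min_{v\in e}z^v_e,\qquad a_e=\min_{v\in e}a_v,\qquad d_e=\lambda(\mathbf 1_{[e]}).$$
Note that $1\le d_1\le\dots\le d_m\le\Delta$. We need three inequalities.

First, $z^v\ge z^v_e\mathbf 1_{[e]}$ implies $a_v\ge z^v_ed_e$. Hence
$$d_ey_e\le a_e.\tag{1}$$

Second, let $e\le f$, and choose $x$ with all loads at most $d_f$ under $\mathbf 1_{[f]}$. Since each $z^v$ is nonincreasing,
$$\sum_{h=e}^fy_h\le\sum_{h=e}^f\sum_{v\in h}x_{h,v}z^v_e\le d_fM_e.\tag{2}$$

Third, choose $x$ with all loads at most $A$ under $M$. Then
$$\sum_eM_ea_e\le\sum_eM_e\sum_{v\in e}x_{e,v}a_v=\sum_va_v\operatorname{load}_M(x,v)\le A^2.\tag{3}$$

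Now divide the list into the intervals
$$I_j=\{e: 2^{-j}d_m<d_e\le2^{1-j}d_m\}\quad(1\le j\le g),\qquad I_0=\{e:d_e\le2^{-g}d_m\},$$
and put $Y_j=\sum_{e\in I_j}y_e$.

If $I_0$ is nonempty, then $2^g\le\Delta$, so $g=\lceil\log k\rceil$. In this case, (2) and $M\ge M_m\mathbf 1_E$ give
$$Y_0\le2^{-g}d_mM_1\le d_mM_m\le\lambda(M)\le A.$$

Next, let $j\ge1$ with $I_j$ nonempty, and let $f$ be its last edge. Every $e\in I_j$ has $d_e\ge d_f/2$. By (1) and (2),
$$\sum_{e\in I_j}M_ea_e\ge\frac12\sum_{e\in I_j}y_ed_fM_e\ge\frac12\sum_{e\in I_j}y_e\sum_{h=e}^fy_h\ge\frac{Y_j^2}4.$$
Together with (3), this yields $\sum_{j=1}^gY_j^2\le4A^2$. By the Cauchy–Schwarz inequality, $\sum_{j=1}^gY_j\le2\sqrt g\,A$. Adding $Y_0\le A$ completes the proof. □

**Theorem 1** *Algorithm Ordinal runs in polynomial time and approximates Ordinal $\{1,\dots,k\}$-MMO, including the case $k=\infty$, within a ratio of $2+2\sqrt g\le2+2\sqrt{\log n}$.*

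*Proof.* We begin with the running time. By Proposition 1, the inner maximum in Step 1 is, for each $v$, a feasible bounded linear program in which $x$ appears only in the objective, linearly. Replacing these $n$ programs by their duals turns Step 1 into one linear program of polynomial size.

For the ratio, let $Z$ be the compact convex set of tuples $(z^v)_{v\in V}$ with $z^v\in C_k$ and $\sum_v\lambda(z^v)\le1$. Considering tuples with only one nonzero member shows that $\rho(x)\le\max_Z\sum_v\operatorname{load}_{z^v}(x,v)$. The sum is bilinear, so the minimax theorem and Lemma 1 give
$$\min_x\rho(x)\le\max_Z\min_x\sum_v\operatorname{load}_{z^v}(x,v)=\max_Z\sum_e\min_{v\in e}z^v_e\le1+2\sqrt g.$$
Since $w/\lambda(w)$ is one of the vectors considered in Step 1, the output has value at most $\rho(x)\lambda(w)+w_1\le(2+2\sqrt g)\,OPT$. □

**Remark:** For $k=\infty$, the algorithm is also nearly optimal on each individual list. Suppose that some orientation has ratio $\sigma$ for all weights consistent with the list. Majority shows that $OPT\le2\lambda(w)$, so scaling and continuity give $\min_x\rho(x)\le2\sigma$. Hence Ordinal has ratio at most $2\sigma+1$ on that list.

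### 3.2 Algorithm with Few Queries

Fix $\varepsilon>0$. Choose $\delta\le1/12$ such that $1/\delta$ is an integer and $b=1+\delta$ satisfies
$$2b^{16}+\delta\le2+\min\{\varepsilon,1\}.$$
Here and in Section 4, the constants hidden in $O(\cdot)$ depend on $\delta$.

The algorithm uses a sub-procedure named Estimate. Its input consists of a suffix $R$ of the list, a known vector $y\ge0$ supported on $E\setminus R$, and a number $\alpha\ge b^{15}$. Let $z$ equal $w$ on $R$ and zero elsewhere. Theorem 3 in Section 4 shows that Estimate uses polynomial time and $O(1+\log n/\log\alpha)$ queries to find a vector $\hat z$, supported on $R$, with
$$z\le2\hat z,\qquad\lambda(y+\hat z)\le\alpha\,\lambda(y+z).\tag{4}$$

Both Estimate and Majority lose a factor of 2. The algorithm in Fig. 2 makes these losses fall on different edges, so that they do not multiply.

> **Algorithm Few-Queries$(\rho)$**
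> 1. If $\rho\ge4$, let $R=E$, $y=0$, $\alpha=(\rho-1)/2$, and go to Step 3.
> 2. Query $w_1$. For $j=1,\dots,\lceil\log_b(1/\delta)\rceil$, find the edges with $w_1b^{-j}<w_e\le w_1b^{1-j}$ by binary search, and set $y_e=w_1b^{1-j}$ for them. Let $R$ consist of the other edges, and let $\alpha=b^{15}$.
> 3. Obtain $\hat z$ from Estimate, and find $x$ minimizing $\max_v\operatorname{load}_{y+\hat z}(x,v)$.
> 4. Using $x$, orient $E\setminus R$ by Majority and $R$ by Slot-Round.

**Fig. 2** Algorithm Few-Queries.

**Theorem 2** *For fixed $\varepsilon>0$ and any $\rho\ge2+\varepsilon$, Algorithm Few-Queries runs in polynomial time, makes $O(1+\log n/\log\rho)$ queries, and has ratio at most $\rho$.*

*Proof.* If $\rho\ge4$, then $\alpha\ge3/2\ge b^{15}$ and $\log\alpha=\Omega(\log\rho)$. If $\rho<4$, then Step 2 performs a constant number of binary searches. The bounds on time and queries therefore follow from Theorem 3.

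By Section 2 and (4), the outdegree of any vertex $v$ is at most
$$2\operatorname{load}_y(x,v)+\operatorname{load}_z(x,v)+\max_ez_e\le2\lambda(y+\hat z)+\max_ez_e\le2\alpha\lambda(y+z)+\max_ez_e.$$
For $\rho\ge4$, this is at most $(2\alpha+1)OPT=\rho\cdot OPT$. For $\rho<4$, we have $y+z\le bw$ and $\max_ez_e\le\delta w_1$, so it is at most $(2b^{16}+\delta)OPT\le\rho\cdot OPT$. □

## 4 Query-Efficient Computation of the Estimate

Let $R$, $y$ and $z$ be as in Section 3.2, and put $\lambda^*=\lambda(y+z)$. We assume $R\ne\emptyset$, since otherwise $\hat z=0$ works. We first test a guess $\tau$ for $\lambda^*$ at a given precision $\beta$, and then search for the right guess.

Let $\tau\ge\max_e(y+z)_e$ and $\beta\ge b$. Put $\ell=\lceil\log_\beta(n/\delta)\rceil$ and $\theta_i=\tau\beta^{-i}$. For each *level* $i=1,\dots,\ell$, let $t_i$ be the number of edges in $R$ heavier than $\theta_i$. One query decides whether $t_i\le p$, for any given $p$. Finding all the $t_i$ by binary search would take order $\ell\log n$ queries, whereas we will use only $O(\ell)$.

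A *lottery* is a tuple $\mu=(\mu_1,\dots,\mu_\ell)$ of probability distributions on $\{0,\dots,|R|\}$. Write $\bar\mu_i(p)$ for the probability that a sample from $\mu_i$ is at least $p$. Let $U(\mu)$ be the vector supported on $R$ whose entry at the $p$-th edge of $R$ is
$$\sum_{i=1}^\ell(\theta_{i-1}-\theta_i)\bar\mu_i(p).$$

We regard $t=(t_1,\dots,t_\ell)$ as a lottery of point masses. For $e\in R$, we have $U(t)_e=\theta_{j-1}-\theta_\ell$ if $\theta_j<w_e\le\theta_{j-1}$ with $j\le\ell$, and $U(t)_e=0$ if $w_e\le\theta_\ell$. Hence
$$z\le U(t)+\theta_\ell\mathbf 1_R,\qquad U(t)\le\beta z.\tag{5}$$

Let $Q$ be the polytope of lotteries with $\lambda(y+U(\mu))\le\beta\tau$. It is known to the algorithm. By (5), $\lambda^*\le\tau$ implies $t\in Q$. The next lemma is the *maximal lottery* argument from voting theory [9], with the levels as voters.

**Lemma 2** *Suppose that $Q\neq\emptyset$. Given rationals $\pi_1,\dots,\pi_\ell\ge0$, one can compute $\mu\in Q$, in polynomial time and without queries, such that $\sum_i\pi_i\bar\mu_i(t_i)\ge\frac12\sum_i\pi_i$ whenever $t\in Q$.*

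*Proof.* For independent samples $X_i\sim\mu_i$ and $X'_i\sim\nu_i$, define
$$H(\mu,\nu)=\sum_i\pi_i\big(\Pr[X_i>X'_i]+\tfrac12\Pr[X_i=X'_i]\big).$$
This function is bilinear, and $H(\nu,\nu)=\frac12\sum_i\pi_i$ for every $\nu$. By the minimax theorem, some $\mu\in Q$ has $H(\mu,\nu)\ge\frac12\sum_i\pi_i$ for all $\nu\in Q$. Dualizing the minimization over $\nu$ gives a linear program of polynomial size for $\mu$. Finally, $H(\mu,t)\le\sum_i\pi_i\bar\mu_i(t_i)$. □

To turn this average guarantee into one for every level, we apply Lemma 2 repeatedly and favor the levels that have done badly. Put
$$\gamma=\tfrac12-2\delta,\qquad T=4\ell/\delta,\qquad K=T/\delta.$$
After the lotteries $\mu^1,\dots,\mu^r$ have been chosen, the *score* of level $i$ is
$$s_i=T+\sum_{j=1}^r\big(\bar\mu^j_i(t_i)-\gamma\big).$$

The score is unknown, but it is a known nonincreasing function of $t_i$. Thus one query decides whether $s_i\ge c$, for any given $c$. The procedure in Fig. 3 keeps an approximation $\sigma_i$ of $s_i$ and updates it rarely when it is large. We analyze it with a reciprocal barrier potential, an idea borrowed from Batson, Spielman and Srivastava [5].

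> **Procedure Test$(\tau,\beta)$**
> 1. If $Q=\emptyset$, reject. For each level $i$, set $\sigma_i=T$ and start a *phase*. A phase of level $i$ lasts $\lfloor\delta\sigma_i/2\rfloor$ rounds.
> 2. In rounds $r=1,\dots,K$:
>    - (a) Compute $\mu^r$ by Lemma 2 with $\pi_i=1/\sigma_i^2$.
>    - (b) For each level $i$ whose phase now ends, use two queries to find a quarter of $[(1-\delta)\sigma_i,(1+\delta)\sigma_i]$ containing $s_i$. Set $\sigma_i$ to its midpoint and start a new phase.
>    - (c) Reject if some $\sigma_i<2/\delta$, or if more than $8\ell/\delta^2$ phases have ended in total.
> 3. Let $\mu$ be the average of $\mu^1,\dots,\mu^K$. Return $\hat z=U(\mu)/(1-6\delta)+\theta_\ell\mathbf 1_R$.

**Fig. 3** Procedure Test.

**Lemma 3** *Procedure Test runs in polynomial time and makes $O(\ell)$ queries. Moreover:*

*(i) If it returns $\hat z$, then $z\le2\hat z$ and $\lambda(y+\hat z)\le b^{13}\beta\tau$.*

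*(ii) If it rejects, then $\lambda^*>\tau$.*

*Proof.* Step 2(c) enforces the query bound. There are $O(\ell)$ rounds, and each update multiplies $\sigma_i$ by one of four fixed rationals. Thus all numbers have polynomial length, and the running time is polynomial.

We claim that $|s_i-\sigma_i|\le\delta\sigma_i/2$ at the start of each phase, and that
$$|s_i-\sigma_i|\le\delta\sigma_i\tag{6}$$
throughout it. The first statement holds initially, and it implies the second because a round changes $s_i$ by at most 1. After an update from $\sigma_i$ to $\sigma'_i$, we have $|s_i-\sigma'_i|\le\delta\sigma_i/4\le\delta\sigma'_i/2$. This proves the claim. In particular, all scores remain positive.

To prove (i), note that positivity of the final scores gives $\bar\mu_i(t_i)\ge\gamma-T/K=\frac12-3\delta$ for every $i$. Since $\bar\mu_i$ is nonincreasing, $U(\mu)\ge(\frac12-3\delta)U(t)$. Now (5) gives $z\le2\hat z$. Since $Q$ is convex, $\mu\in Q$, and so
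$$\lambda(y+\hat z)\le\frac{\beta\tau}{1-6\delta}+n\theta_\ell\le(1+12\delta)\beta\tau+\delta\tau\le b^{13}\beta\tau.$$

To prove (ii), suppose that $\lambda^*\le\tau$, so that $t\in Q$. Let $\Phi=\sum_i1/s_i$. If round $r$ changes the scores from $s_i$ to $s'_i$, then (6) and Lemma 2 show that $\Phi$ decreases by
$$\sum_i\frac{\bar\mu^r_i(t_i)-\gamma}{s_is'_i}\ge\Big(\frac1{2(1+\delta)^2}-\frac\gamma{(1-\delta)^2}\Big)\sum_i\pi_i\ge0.$$
The last step uses $(1-\delta)^2/(1+\delta)^2\ge1-4\delta=2\gamma$. Thus $\Phi\le\ell/T=\delta/4$ at all times. It follows that $s_i\ge4/\delta$, and hence $\sigma_i\ge2/\delta$.

A completed phase of level $i$ has at least $\delta\sigma_i/4$ rounds, each starting with $1/s_i\ge1/(2\sigma_i)$. It therefore contributes at least $\delta/8$ to the sum of $\Phi$ over the starts of all rounds. That sum is at most $K\ell/T=\ell/\delta$, so at most $8\ell/\delta^2$ phases end. Hence the procedure does not reject. □

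Procedure Estimate uses a coarse precision $\beta$ while little is known about $\lambda^*$. This makes the costs of its tests a geometric series.

**Theorem 3** *For fixed $\delta$ and any $\alpha\ge b^{15}$, a vector $\hat z$ satisfying (4) can be computed in polynomial time with $O(1+\log n/\log\alpha)$ queries.*

*Proof.* We maintain a number $a$, an integer $h$ and a vector $\hat z$ such that
$$\max_e(y+z)_e\le a\le\lambda^*,\qquad z\le2\hat z,\qquad\lambda(y+\hat z)\le b^{13+h}a.$$
After one query, we can start with $a=\max_e(y+z)_e$, $\hat z=a\mathbf 1_R$ and $h=\lceil\log_bn\rceil$.

While $b^{13+h}>\alpha$, which implies $h\ge3$, put $c=\lfloor h/3\rfloor$ and call Test$(b^ca,b^c)$. If it rejects, replace $a$ by $b^ca$. Otherwise adopt its output, for which $\lambda(y+\hat z)\le b^{13+2c}a\le b^{13+h-c}a$. In both cases, the invariants hold after replacing $h$ by $h-c$. When the loop stops, they imply (4).

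Since $c\ge h/5$ and $h=O(\log n)$, a call makes $O((\log n)/h)$ queries, and it reduces $h$ to at most $4h/5$. The total is therefore $O((\log n)/h')$, where $h'$ is the value of $h$ at the last call. Finally, $\log_b\alpha<13+h'\le6h'$. □

## 5 Inapproximability Results

Both lower bounds use the following *blow-up*. Take a simple graph $H$ whose edges are assigned *classes* in $\{0,\dots,L-1\}$, and an integer $B\ge2$. Replace each vertex by a *cloud* of $B^L$ vertices. Replace each edge of class $i$ by a *bundle*, which is a simple $B^i$-regular bipartite graph between the two clouds. The resulting graph $G$ is simple.

The edges of a bundle are consecutive in the list and have the same weight. The *mass* of a bundle of class $i$ is $B^i$ times this weight. We use rational weights, to be multiplied by one fixed common denominator.

**Lemma 4** *(i) The optimal value of $G$ is at most that of $H$ weighted by the masses.*

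*(ii) Every orientation of $G$ determines a fractional orientation $x$ of $H$ such that, for all masses $c$ and all vertices $v$ of $H$, the orientation has value at least $\operatorname{load}_c(x,v)$.*

*Proof.* For (i), direct each bundle like the corresponding edge of $H$. For (ii), let $x_{f,v}$ be the fraction of bundle $f$ that leaves the cloud of $v$. Then $\operatorname{load}_c(x,v)$ is the average outdegree in this cloud. □

In the first construction, the adversary makes the edges at one vertex of $H$ heavy, as in the lower bound for directed oblivious routing in [4]. The difficulty is that the list forces earlier edges to become heavy too. We number the edges so that these forced weights remain easy to orient.

Let $r\ge2$ be a power of two, let $t\ge1$ be an integer, and put $L=tr^2$ and $B=2$. The graph $H$ consists of $t$ disjoint copies of $K_{r,r}$. Its edge $i\in\{0,\dots,L-1\}$ has class $i$ and joins the *row vertex* $\lfloor i/r\rfloor$ to the *column vertex* $(\lfloor i/r^2\rfloor,\ i\bmod r)$. We list the bundles by increasing $i$.

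For a set $J$ of edges of $H$, define the masses
$$c^J_i=\max\big(\{1/r\}\cup\{2^{i-j}:j\in J,\ j\ge i\}\big).$$
The corresponding weights $2^{-i}c^J_i$ are nonincreasing in $i$. After multiplication by $r2^L$, they belong to $\{1,\dots,r2^L\}$. Note that $c^J_j=1$ for $j\in J$.

**Lemma 5** *If all edges of $J$ share a vertex, then $H$ has an orientation of value at most 3 under $c^J$.*

*Proof.* If the shared vertex is a row vertex, direct every edge out of its column vertex. Otherwise, direct every edge out of its row vertex.

Let $D$ be the set of edges leaving some vertex. One of $D$ and $J$ lies in an interval of $r$ consecutive integers, and the other lies in a residue class modulo $r$. Thus, for each $h\ge0$, at most one $i\in D$ has $i+h\in J$. It follows that
$$\sum_{i\in D}c^J_i\le|D|/r+\sum_{h\ge0}2^{-h}\le3.\qquad\square$$

**Theorem 4** *On the above bipartite graph, with $2tr2^L$ vertices and weights in $\{1,\dots,r2^L\}$:*

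*(i) Every randomized ordinal algorithm has ratio at least $r/6$.*

*(ii) Every deterministic algorithm making at most $L/(2\log r)$ queries has ratio at least $r/12$.*

*Proof.* For (i), let $x$ be the expectation of the fractional orientation from Lemma 4(ii). It does not depend on the weights. Since $H$ has $L$ edges and $2L/r$ vertices, some vertex $v$ has $\sum_{j\ni v}x_{j,v}\ge r/2$. Let $J$ be the set of edges at $v$. Under $c^J$, the expected value of the output is at least $r/2$, whereas $OPT\le3$ by Lemmas 4 and 5.

For (ii), run the algorithm under $c^\emptyset$, and let $x$ correspond to its output. Whenever it queries bundle $i$, mark $i,\dots,i+\log r-1$. At least $L/2$ edges of $H$ remain unmarked. Hence there is a vertex $v$ whose set $J$ of unmarked incident edges satisfies $\sum_{j\in J}x_{j,v}\ge r/4$.

If bundle $i$ was queried, then every $j\in J$ with $j\ge i$ has $2^{i-j}\le1/r$. Thus $c^J_i=c^\emptyset_i$, and the algorithm behaves identically under $c^J$. Its output then has value at least $r/4$, while $OPT\le3$. □

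Taking $t=1$ and the largest $r$ with $2r2^{r^2}\le\min\{n,k\}$, and adding isolated vertices, we see that Theorem 1 is tight.

**Corollary 1** *For $2\le k\le\infty$, the best ratio of an ordinal algorithm for $\{1,\dots,k\}$-MMO on $n$ vertices, deterministic or randomized, is $\Theta(\sqrt{\log\min\{n,k\}})$.* □

**Corollary 2** *For $1\le\rho\le\sqrt{\log n}/34$, every deterministic algorithm with ratio $\rho$ for Ordinal $\mathbb Z^+$-MMO needs more than $\log n/(8\log(24\rho))$ queries in the worst case.*

*Proof.* Choose a power of two $r$ with $12\rho<r\le24\rho$, and let $t=\lfloor\log n/(2r^2)\rfloor\ge1$. Then $\frac14\log n\le L\le\frac12\log n$, and the graph has at most $L2^L\le n$ vertices. Apply Theorem 4(ii). □

The second construction shows that the constant 2 in Theorem 2 cannot be lowered.

**Theorem 5** *For fixed $1<\rho<2$ and unrestricted running time, the deterministic query complexity of approximating Ordinal $\mathbb Z^+$-MMO within $\rho$ is $\Theta(\log^2n)$.*

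*Proof.* The upper bound is the binary search method of [2]. With $\eta=(\rho-1)/2$, a total of $O(\log n)$ binary searches give a vector $w'$ with $w_e\le w'_e\le(1+\eta)w_e+\eta w_1/n$ for all $e$. An optimal orientation for $w'$ has value at most $(1+2\eta)OPT$.

For the lower bound, fix an integer $B\ge2$ with $2/(1+2/B)>\rho$. Let $H$ consist of disjoint copies $H_{j,p}$ of $K_5$, for *groups* $j=0,\dots,h-1$ and *positions* $p=1,\dots,2^h-1$. Split $K_5$ into two 5-cycles, with edges numbered $0,\dots,4$ and $5,\dots,9$. Edge $i$ of $H_{j,p}$ has class $10j+i$. The blow-up has $2^{O(h)}$ vertices, so we can take $h=\Omega(\log n)$.

List the bundles by increasing class. Within a class, list them by increasing $p$ for the first cycle and by decreasing $p$ for the second. A bundle of class $i$ is either *on*, with weight $B^{-i}$ and mass 1, or *off*, with weight $B^{-i-1}$ and mass $1/B$.

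The adversary chooses a *pivot* $p_j$ in each group. In $H_{j,p}$, the first cycle is on if $p<p_j$, and the second is on if $p>p_j$. The adversary also switches on the four edges at one vertex of one pivot copy. All other edges are off. In each class, the on bundles precede the off bundles, so the weights are consistent with the list.

In the copy with the star, direct the star edges out of the leaves, and orient the remaining $K_4$ with at most two edges leaving each vertex. In every other copy, orient both cycles cyclically. By Lemma 4(i), $OPT\le1+2/B$.

To answer queries, the adversary keeps an interval $I_j$ of possible pivots for each group, initially containing all positions. It handles a query in $H_{j,p}$ as follows.

- If $p\notin I_j$, the answer is the same for every pivot in $I_j$, and it gives that answer.
- If $p\in I_j$ and $|I_j|>1$, it first replaces $I_j$ by a largest of the two parts of $I_j\setminus\{p\}$, and then answers as above.
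- If $I_j=\{p\}$, it answers that the bundle is off.

After $q$ queries to group $j$, we have $|I_j|\ge2^{h-q}-1$. If the algorithm makes fewer than $h^2$ queries, some group $j$ receives at most $h-1$. The third case never occurs in this group, so no copy in its final interval has been queried.

Choose all pivots in their final intervals, and let $x$ correspond to the output as in Lemma 4(ii). The copy $H_{j,p_j}$ has ten edges and five vertices, so one of its vertices $v$ has $\sum_{f\ni v}x_{f,v}\ge2$. Switching on the edges at $v$ agrees with all answers and gives the output value at least 2. The ratio therefore exceeds $\rho$. □

**Remark:** For $\mathbb Z^+$-MMO, these asymptotic lower bounds do not depend on hidden ties. Replacing the integer weight $w_e$ by $Cw_e+m-e$, for a large fixed $C$, makes all weights distinct. Queries reveal the same information as before, and the ratios change arbitrarily little.

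## 6 Concluding Remarks

### 6.1 Relation to Scheduling

In *restricted assignment*, each job has a size and a set of eligible machines, and the goal is to minimize the makespan. Our bounds determine the value of ordinal information for this problem too. They contrast with the constant ratio of [11] for the case in which every machine is eligible.

**Corollary 3** *For restricted assignment with at most $M\ge2$ machines and at most $N\ge2$ jobs, the best ratio achievable from the eligible sets and the order of the sizes is $\Theta(\min\{M,\sqrt{\log N}\})$. The upper bound holds in deterministic polynomial time, and the lower bound also holds for randomized algorithms.*

*Proof.* Treat each job as a hyperedge. Slot-Round and the proofs of Lemma 1 and Theorem 1 never use that an edge has only two endpoints. Since now $\Delta\le N$, they give the ratio $2+2\sqrt{1+\log N}$. Also, every feasible assignment has ratio at most $M$.

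For the lower bound, use the proof of Theorem 4(i) with $t=1$. Keep one machine for each vertex of $H$, and replace edge $i$ by $2^i$ parallel jobs. Lemma 4 still holds, so we obtain the ratio $r/6$ with $2r$ machines and fewer than $2^{r^2}$ jobs. □

### 6.2 Open Problems

The constant in front of $\sqrt{\log n}$ remains to be determined, as does the query complexity at ratio exactly 2. Our query lower bounds concern deterministic algorithms. Can a randomized algorithm use asymptotically fewer queries if its ratio only has to hold in expectation?

Two other models also seem worth studying. In the first, each vertex ranks only its own incident edges, and no global list is available. The second is the setting of Large-$k$ itself: given the partition into light and heavy edges, what is the best ratio that one orientation can guarantee for $\{1,k\}$-MMO simultaneously for all $k$?
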